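# Bayesian Inference for Partially Observed McKean–Vlasov SDEs over Long Horizons, at and beyond the Monte Carlo Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study posterior expectations for McKean–Vlasov stochastic differential equations (MVSDEs) with law-dependent drift and diffusion, observed with noise at $T$ times. Ning and Wu obtain mean square error $\varepsilon^2$ at cost $O(\varepsilon^{-6})$, with no control of the dependence on $T$. Under weaker assumptions, we construct a multilevel estimator of cost $O(\varepsilon^{-2})$ and determine what governs its constant. If the model is Lipschitz in a parameter that ranges over a cube, the cost is $\mathrm{poly}(T,\kappa)+O(T\varepsilon^{-2})$ for every bounded Borel test function, where $\kappa$ is a stability constant of the mean-field equation. For posterior means of parameters it is $\mathrm{poly}(T,\kappa)+O(\varepsilon^{-2+\delta})$ with $\delta>0$, which is below the Monte Carlo cost. No mixing of a Markov chain or of the filter is assumed. The constant $\kappa$ is at most exponential in $T$, and it is bounded for weakly interacting periodic models. We also show that, under the assumptions of Ning and Wu, every algorithm needs $c\,e^{T/3}\varepsilon^{-2}$ evaluations in the worst case.

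**Keywords:** Bayesian estimation, McKean–Vlasov equations, Multilevel Monte Carlo, Parametrix expansion, Complexity.

## 1 Introduction

Section 1.1 reviews the problem and the known bounds, Section 1.2 describes our results, and Section 1.3 gives the plan of the paper.

### 1.1 Background and Motivation

An MVSDE models one member of a large population, so its coefficients involve its own law. Bayesian inference from noisy observations then consists of three nested tasks: computing the law, conditioning the signal on the data, and integrating over the parameter.

Building on the filter of [2], Jasra and Wu [17] treated law-dependent drifts by multilevel particle Markov chain Monte Carlo. Ning and Wu [22, Theorem 4.1] extended their bound to law-dependent diffusions. Both papers reach mean square error (MSE) $\varepsilon^2$ at cost $O(\varepsilon^{-6})$, the best published bound we know for this problem. The hypotheses in [22] include $\mathcal C_b^2$ coefficients and test functions, observation densities bounded away from zero, and uniformly ergodic chains started in equilibrium. The horizon is hidden in the constant, and [17] remarks that this constant would grow exponentially in $T$.

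More is known when there are no data and the horizon is fixed. Multi-index sampling costs $O(\varepsilon^{-2}\log^2\varepsilon)$ under assumed variance rates [12]. Picard iteration was combined with multilevel sampling in [23]. For every $\delta>0$, multilevel Picard schemes cost $O(\varepsilon^{-2-\delta})$ with additive noise [16] and $O(\varepsilon^{-4-\delta})$ with nonconstant diffusion [21]. Bouillon and Samaey [4] obtain $O(\varepsilon^{-2-\delta})$ when the law enters through finitely many expectations. For long horizons, the standard polynomial bounds on particle likelihood estimates rely on mixing conditions [5].

This leaves two questions:

- What is the best dependence of the cost on $\varepsilon$?
- When is the cost polynomial in the number of observations?

### 1.2 Our Contributions

Put $S=T\Gamma\kappa$. Here $\Gamma$ measures the size of the observation log-densities, and $\kappa$ is the stability constant of Section 2.2. Let $\chi$ be the second moment of the posterior density of $\theta$ relative to the prior. The table gives the cost of MSE $\varepsilon^2$. The constants $c,C,K',\delta>0$ do not depend on $T$.

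| Result | Dependence on $\theta$ | Test function | Cost |
|---|---|---|---|
| Ning and Wu [22] | measurable | $\mathcal C_b^2$ | $C_T\,\varepsilon^{-6}$ |
| Theorem 4.1 | measurable | bounded Borel | $C\chi S^{K'}\varepsilon^{-2}$ |
| Theorem 4.2(i) | Lipschitz | bounded Borel | $C(S^{K'}+T\varepsilon^{-2})$ |
| Theorem 4.2(ii) | Lipschitz | Lipschitz in $(\theta,x_k)$ | $C(S^{K'}+\varepsilon^{-2+\delta})$ |
| Theorem 4.3 (any algorithm) | measurable | $\sin x_T$ | at least $c\,e^{T/3}\varepsilon^{-2}$ |

Thus, for models that are Lipschitz in $\theta$, instability of the mean-field equation is the only obstruction to a cost polynomial in $T$ and $\Gamma$, and this obstruction does occur. Our estimator differs from that of [22] and runs no Markov chain on $\theta$.

The proof has three ingredients. First, we solve the mean-field equation on short time blocks and store a signed measure at the start of each, so that recursion never crosses a block boundary. Second, the logarithm of the likelihood of future data has a gradient that is polynomial in $T$. This converts absolute errors in short-time densities into relative errors in the likelihood, and it replaces filter stability. Third, every inner integral has a tabulated control variate, which brings the cost at fixed $\theta$ below $\varepsilon^{-2}$.

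Several tools come from earlier work:

- multilevel sampling [10, 14], and Monte Carlo correction of an exactly solved discretization [15];
- sampling of the parametrix series [1, 3];
- grid filters [19], proposals guided by future data [11], and multilevel correction of a coarse posterior [6];
- logarithmic gradient bounds of Hamilton's type [13], obtained here from the Bismut–Elworthy–Li formula [8];
- the median trick [18], and the classical use of hidden bumps in lower bounds.

The role of weak interaction on the torus is familiar from uniform propagation of chaos [7].

### 1.3 Organization of the Paper

Section 2 sets out the model and Section 3 the algorithms. Section 4 states the theorems, Section 5 gives examples, and Section 6 concludes. The assumptions and all proofs are in the Supplementary Materials after the references.

## 2 Model Formulation

We define the posterior in Section 2.1 and the stability constant in Section 2.2.

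### 2.1 Partially Observed McKean–Vlasov SDEs

Let $\theta\in\Theta\subseteq\mathbb R^{d_\theta}$ have prior density $\nu$, and let $\zeta_\theta=(\zeta_{1,\theta},\zeta_{2,\theta}):\mathbb R^{2d}\to\mathbb R^2$. As in [22], the signal starts at $x_0\in\mathbb R^d$ and solves

$$
dX_t=a_\theta\big(X_t,m_{1,\theta}(t,X_t)\big)dt+b_\theta\big(X_t,m_{2,\theta}(t,X_t)\big)dW_t,\qquad m_\theta(t,x)=\mathbb E\,\zeta_\theta(x,X_t),\tag{2.1}
$$

where $b_\theta$ is a $d\times d$ matrix. Fix data $y_{1:T}$ and write $g_{k,\theta}(x)=g_\theta(x,y_k)$ for the observation density at time $k$. Define

$$
\gamma_\theta(\psi)=\mathbb E\Big[\psi(X_{1:T})\prod_{k=1}^Tg_{k,\theta}(X_k)\Big],\qquad Z_\theta=\gamma_\theta(1),\qquad \mathcal I(\varphi)=\int_\Theta\gamma_\theta(\varphi(\theta,\cdot))\,\nu(\theta)d\theta .
$$

The target is $\pi(\varphi)=\mathcal I(\varphi)/\mathcal I(1)$. We put $\chi=\mathcal I(1)^{-2}\int Z_\theta^2\,\nu(\theta)d\theta$. The symbol $\|\cdot\|$ denotes the supremum norm of a function and the total variation norm of a measure.

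We charge unit cost for an elementary operation on real numbers, a memory access, a uniform random number, a draw from the prior, and an evaluation of $a,b,\zeta,g$ or $\nu$. An evaluation of $\varphi$ costs $T$.

### 2.2 Stability of the Mean-Field Equation

A *field* is a bounded Borel map $u:[0,T]\times\mathbb R^d\to\mathbb R^2$ that is Lipschitz in $x$, uniformly in $t$. Let $X^u$ solve the ordinary SDE obtained by putting $u$ in place of $m_\theta$ in (2.1), and let $P^u_{s,t}$ be its transition operators. Then $m_\theta$ is the fixed point of

$$
\Phi_\theta(u)(t,x)=\mathbb E\,\zeta_\theta(x,X_t^u).
$$

We denote by $\kappa\ge1$ any number, supplied to the algorithm, such that

$$
\|u-m_\theta\|\le\kappa\,\|u-\Phi_\theta(u)\|\qquad\text{for all fields }u\text{ and all }\theta.\tag{2.2}
$$

This is not an additional assumption, since $\kappa=e^{CT}$ is always valid by Proposition 5.1.

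## 3 Methodology

Section 3.1 approximates $\gamma_\theta$ for one value of $\theta$, and Section 3.2 integrates over $\theta$.

### 3.1 Single-level Algorithm

Given a resolution $n\in\mathbb N$, the times $t_i=i/n$ cut $[0,T]$ into *blocks*. Divide $B=x_0+[-n,n)^d$ into cells of side $n^{-48}$, and let $[x]$ be the centre of the cell containing $x$.

A *histogram* is a nonnegative measure on paths in $B$ with Lebesgue density $\prod_iH_i([x_{i-1}],[x_i])$. We use the same symbol for the measure and its density. Its mass and its marginals are given by matrix products. After a backward recursion and the construction of alias tables [24], one draw or one density evaluation has cost proportional to the length of the path.

**Algorithm 1** (input $\theta,n$).

1. **Law approximation.** Proceed block by block. At the start of a block, compute and store a signed approximation of the current law. On the block, define the field by a fixed number of Picard iterations started from this measure (Lemma S.7).
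2. **Histogram.** Tabulate the transition densities over each block and multiply by the observation densities. This gives a histogram $\tilde\gamma$ (Lemma S.6, Step 1).
3. **Correction.** Estimate $\gamma_\theta-\tilde\gamma$ by a signed atomic measure $\check\gamma$, using paths drawn from a slightly larger histogram (Lemma S.6, Step 2). Keep only the integer times in both measures.
4. **Selection.** Run steps 1–3 independently $2n+1$ times. Return the pair whose size $\|\tilde\gamma\|+\|\check\gamma\|$ is the median, or $(0,0)$ if that size exceeds $2\exp(n^{1/4})$.

We write $\hat\gamma=\tilde\gamma+\check\gamma$. Assumptions (H1)–(H3) are stated in Section S.1.

**Proposition 3.1.** *Assume (H1)–(H2). There are integers $K=K(d)$ and $\bar n=\bar n(d,\Lambda)$ with the following property. Let $n\ge n_\star:=\max(\bar n,\lceil S^{50}\rceil)$ and $\theta\in\Theta$. Then Algorithm 1 costs at most $n^{2K-1}$, and for every Borel $\psi$ with $|\psi|\le1$,*

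$$
\mathbb E\|\tilde\gamma-\gamma_\theta\|^2\le n^{-20}Z_\theta^2,\qquad \mathbb E|\hat\gamma(\psi)-\gamma_\theta(\psi)|^2\le2n^{-2K}Z_\theta^2.\tag{3.1}
$$

The product of the cost and the relative MSE is therefore $O(1/n)$.

### 3.2 Multilevel Algorithm

Let $n_l=2^ln_0$ with $n_0\ge n_\star$, and let $M_l=n_l^{2K-2}$. Given two pairs $(\tilde\gamma,\check\gamma)$ and $(\tilde\gamma',\check\gamma')$, draw independent paths $\mathbf x_1,\dots,\mathbf x_{M_l}$ from the normalization of $\tilde\gamma+\tilde\gamma'$. Set

$$
\Delta_l(\psi)=\check\gamma(\psi)-\check\gamma'(\psi)+\frac{\|\tilde\gamma+\tilde\gamma'\|}{M_l}\sum_{j=1}^{M_l}\psi(\mathbf x_j)\,\frac{\tilde\gamma(\mathbf x_j)-\tilde\gamma'(\mathbf x_j)}{\tilde\gamma(\mathbf x_j)+\tilde\gamma'(\mathbf x_j)}.\tag{3.2}
$$

The last term is zero if both histograms vanish.

**Algorithm 2** (input $n_0,L,N_0,\dots,N_L$). Independently for $0\le l\le L$ and $1\le i\le N_l$:

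1. Draw $\theta$ from the prior.
2. Obtain $(\tilde\gamma,\check\gamma)$ from Algorithm 1 at resolution $n_l$. Obtain $(\tilde\gamma',\check\gamma')$ from an independent run at resolution $n_{l-1}$, or take $(0,0)$ if $l=0$.
3. Compute $\Delta_{l,i}(\varphi)=\Delta_l(\varphi(\theta,\cdot))$ and $\Delta_{l,i}(1)=\Delta_l(1)$.

Put
$$\widehat{\mathcal I}(\varphi)=\sum_{l=0}^L\frac1{N_l}\sum_{i=1}^{N_l}\Delta_{l,i}(\varphi).$$
The estimator $\widehat\pi(\varphi)$ is the point of $[-1,1]$ nearest to $\widehat{\mathcal I}(\varphi)/\widehat{\mathcal I}(1)$. It is zero if the denominator vanishes.

## 4 Theoretical Results

Assumption (H1) asks for bounded Lipschitz coefficients and ellipticity, with constant $\Lambda$. Assumption (H2) allows Gaussian observation noise, and (H3) is Lipschitz dependence on $\theta$. Constants $C$ depend only on $d$ and $\Lambda$, and on $d_\theta$ when (H3) is used.

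### 4.1 Main Results

**Theorem 4.1 (MSE bound for the multilevel estimator).** *Assume (H1)–(H2), and let $\varphi$ be Borel with $|\varphi|\le1$. For all $n_0\ge n_\star$, $L\ge0$ and $N_0,\dots,N_L\ge1$,*

$$
\mathbb E\big[(\widehat\pi(\varphi)-\pi(\varphi))^2\big]\le C\Big(\frac{\chi}{N_0}+\chi\sum_{l=1}^L\frac{n_l^{-2K}}{N_l}+n_L^{-2K}\Big),\qquad \mathrm{cost}\le C\sum_{l=0}^LN_l\,n_l^{2K-1}.\tag{4.1}
$$

*In particular, for $\varepsilon\in(0,1)$, MSE $\varepsilon^2$ is attained at cost $C\chi S^{100K}\varepsilon^{-2}$.*

Assumptions (A1)–(A2) of [22] imply (H1)–(H2). For fixed $T$, both $S$ and $\chi$ have finite a priori bounds, by Proposition 5.1 and Lemma S.4. Theorem 4.1 thus lowers the cost in [22] from $\varepsilon^{-6}$ to $\varepsilon^{-2}$. It also removes the ergodicity assumption (A3) and the smoothness of $\varphi$.

Under (H3), a tabulated approximation of the posterior replaces the zero pair at level $0$. The horizon and the accuracy then separate.

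**Theorem 4.2 (Long horizons).** *Assume (H1)–(H3). There are $K',\delta>0$, depending only on $d$ and $d_\theta$, such that for every $\varepsilon\in(0,1)$ the estimator of Section S.3 has MSE at most $\varepsilon^2$ at the following costs:*

*(i) $C(S^{K'}+T\varepsilon^{-2})$, if $\varphi$ is Borel and $|\varphi|\le1$;*

*(ii) $C(S^{K'}+\varepsilon^{-2+\delta})$, if in addition $\varphi$ is a $1$-Lipschitz function of $(\theta,x_k)$ for some $k$.*

*The cost in (ii) also suffices to estimate the marginal likelihood $\mathcal I(1)$ with relative MSE $\varepsilon^2$.*

The term $T\varepsilon^{-2}$ is the cost of writing down $\varepsilon^{-2}$ posterior paths.

**Theorem 4.3 (Lower bound).** *There are absolute constants $c,T_0>0$ with the following property. For $T\ge T_0$ and $0<\varepsilon\le1/32$, there is a finite family of models such that:*

*(i) each model has $d=d_\theta=\chi=1$ and satisfies (H1)–(H2), as well as (A1)–(A2) of [22], with absolute constants;*

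*(ii) any randomized algorithm that accesses the model by point evaluations, and estimates $\pi(\sin x_T)$ with MSE at most $\varepsilon^2$ throughout the family, has expected cost at least $c\,e^{T/3}\varepsilon^{-2}$ on some member.*

*For $\varepsilon=1/32$ the models also satisfy (H3).*

In these models $g$ is constant. Proposals from the prior are then always accepted, so the chains of [22] mix in one step and (A3) holds too.

Since $S\le e^{CT}$ in this family, Theorem 4.3 shows that the exponent $2$ in Theorem 4.1 is optimal. It also shows that some power of $S$ is needed in both upper bounds, and that the additive form of Theorem 4.2 fails without (H3).

## 5 Examples

Section 5.1 gives a class with bounded $\kappa$. Section 5.2 gives the model behind Theorem 4.3.

### 5.1 Weakly Interacting Periodic Models

**Proposition 5.1.** *Assume (H1).*

*(i) Inequality (2.2) holds with $\kappa=e^{CT}$.*

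*(ii) Suppose that $a_\theta,b_\theta$ are $\mathbb Z^d$-periodic in $x$ and $\lambda$-Lipschitz in their last argument, and that $\zeta_\theta$ is $\mathbb Z^d$-periodic in both variables. There is $\lambda_0(d,\Lambda)>0$ such that, if $\lambda\le\lambda_0$, then (2.2) holds with $\kappa=2$ for every $T$.*

After rescaling, part (ii) covers weakly coupled Kuramoto-type models, including those with law-dependent noise. The observation densities need not be periodic. Under (H2)–(H3), inference for these models has cost polynomial in $T$ and $\Gamma$ for every data sequence.

### 5.2 An Unstable Model

Take $d=1$, $x_0=0$, $b\equiv1$, and

$$
a(x,z)=\tfrac12\tanh(16z)\cos x,\qquad \zeta_1(x,y)=\sin y\pm f_j(y),\qquad \zeta_2=0.\tag{5.1}
$$

Here $f_j(y)=P^{-2}f(Py-j)$ for integers $0\le j<P$. The function $f\not\equiv0$ is smooth, supported in $(0,1)$, and satisfies $0\le f\le1/16$. The $\mathcal C_b^2$ norms are bounded uniformly in $P$.

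Without the bump $f_j$, the law is symmetric. We show in Section S.4 that a bump with $P$ of order $e^{T/3}$ decides the sign of $\mathbb E\sin X_T$.

## 6 Conclusion

In the setting of [22], the optimal cost at a fixed horizon is of order $\varepsilon^{-2}$. Lipschitz dependence on the parameter allows a smaller exponent for parameter estimation, and it makes the cost polynomial in $T$, $\Gamma$ and $\kappa$.

These are complexity results in fixed dimension. Our $K'$ is large, our $\delta$ is small, and both deteriorate with the dimension. We claim neither that they are optimal nor that the algorithms are practical as written. Degenerate noise and superlinear drifts, as in the neuron model simulated in [22], lie outside both their theorem and ours.

## S Supplementary Materials

### S.1 Regularity Assumptions

All model functions are jointly Borel. Matrices carry the Frobenius norm, and $\Lambda,\Gamma\ge1$.

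**(H1)** For every $\theta$, the functions $a_\theta,b_\theta,\zeta_\theta$ are bounded by $\Lambda$ and $\Lambda$-Lipschitz, and $b_\theta b_\theta^\top\ge\Lambda^{-1}\mathrm{Id}$.

**(H2)** For all $k$ and $\theta$, we have $0<g_{k,\theta}\le e^\Gamma$ and $g_{k,\theta}(x_0)\ge e^{-\Gamma}$. For every $r\ge1$, the function $\log g_{k,\theta}$ is $\Gamma r$-Lipschitz on $\{|x-x_0|\le r\}$.

**(H3)** $\Theta=[0,1]^{d_\theta}$, and $a_\theta,b_\theta,\zeta_\theta,\log\nu(\theta)$ are $\Gamma$-Lipschitz in $\theta$. For $r\ge1$ and $|x-x_0|\le r$, the function $\log g_{k,\theta}(x)$ is $\Gamma r^2$-Lipschitz in $\theta$.

Let $\phi_A$ be the centred Gaussian density with covariance $A$. We use two known facts about a diffusion whose drift $\alpha$ and diffusion coefficient are bounded, Lipschitz in $x$ and $\frac12$-Hölder in $t$, with uniformly elliptic covariance $A$. Let $p$ be its transition density.

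**(F1)** [9] The density $p$ is the classical fundamental solution of the backward equation. It is the sum of the series obtained by iterating

$$
p(s,x;t,y)=\bar p(s,x;t,y)+\int_s^t\!\!\int p(s,x;r,x')\,\mathcal H(r,x';t,y)\,dx'dr,
$$

where $\bar p(s,x;t,y)=\phi_{(t-s)A(t,y)}(y-x)$ and

$$
\mathcal H(s,x;t,y)=\tfrac12\big(A(s,x)-A(t,y)\big):\nabla_x^2\bar p+\alpha(s,x)\cdot\nabla_x\bar p .
$$

**(F2)** [20, Theorem 1.2] For $0<t-s\le1$ and $j=0,1,2$,

$$
p\ge C^{-1}\phi_{C^{-1}(t-s)\mathrm{Id}}(y-x),\qquad|\nabla_x^jp|\le C(t-s)^{-j/2}\phi_{C(t-s)\mathrm{Id}}(y-x).
$$

Here $C$ depends only on $d$ and on the bounds, Lipschitz constants and ellipticity of the coefficients.

### S.2 Proof of Theorem 4.1

We use Proposition 3.1, which is proved in Section S.6.

**Step 1: One increment.** Fix $\theta$ and $|\psi|\le1$. Given the two pairs, (3.2) has mean $\hat\gamma(\psi)-\hat\gamma'(\psi)$ and variance at most

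$$
\frac{\|\tilde\gamma+\tilde\gamma'\|}{M_l}\int\frac{(\tilde\gamma-\tilde\gamma')^2}{\tilde\gamma+\tilde\gamma'}\,d\mathbf x\le\frac{\|\tilde\gamma+\tilde\gamma'\|\,\|\tilde\gamma-\tilde\gamma'\|}{M_l}.
$$

For $l\ge1$, (3.1) and the Cauchy–Schwarz inequality bound the expectation of the right side by $Cn_l^{-10}Z_\theta^2/M_l$. Hence

$$
\mathbb E\,\Delta_l(\psi)^2\le Cn_l^{-2K}Z_\theta^2\qquad(l\ge1).\tag{S.1}
$$

In the same way $\mathbb E\,\Delta_0(\psi)^2\le CZ_\theta^2$. Since $T\le n_l$, one increment costs at most $Cn_l^{2K-1}$.

**Step 2: Summation.** The means telescope, so $\mathbb E\,\widehat{\mathcal I}(\varphi)$ is the prior average of $\mathbb E\,\hat\gamma(\varphi(\theta,\cdot))$ at resolution $n_L$. By (3.1), the bias is at most $\sqrt2\,n_L^{-K}\mathcal I(1)$.

The increments are independent, and $\int Z_\theta^2\nu\,d\theta=\chi\,\mathcal I(1)^2$. Therefore $\mathbb E(\widehat{\mathcal I}(\varphi)-\mathcal I(\varphi))^2/\mathcal I(1)^2$ satisfies the bound in (4.1). The same holds for $\varphi=1$.

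**Step 3: The ratio.** We have

$$
|\widehat\pi(\varphi)-\pi(\varphi)|\le\frac4{\mathcal I(1)}\Big(|\widehat{\mathcal I}(\varphi)-\mathcal I(\varphi)|+|\widehat{\mathcal I}(1)-\mathcal I(1)|\Big).\tag{S.2}
$$

If $\widehat{\mathcal I}(1)\ge\mathcal I(1)/2$, this follows by subtracting the two ratios. Otherwise the right side is at least $2$. This proves (4.1).

**Step 4: Parameters.** Take $n_0=n_\star$ and $N_l=\lceil C\chi\varepsilon^{-2}2^{-(2K-1/2)l}\rceil$. Let $L$ be the least integer with $2^{-KL}\le\varepsilon/C$. For large $C$, the MSE is at most $\varepsilon^2$. The cost is at most

$$
Cn_\star^{2K-1}\Big(\chi\varepsilon^{-2}\sum_{l\ge0}2^{-l/2}+2^{(2K-1)L}\Big)\le C\chi S^{100K}\varepsilon^{-2}.
$$

Any upper bound for $\chi$ may be used in its place. ∎

### S.3 Proof of Theorem 4.2

Absorb $\nu(\theta)$ into $g_{1,\theta}$. This multiplies $\Gamma$ by a constant and makes the prior uniform.

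**Step 1: A bound on $\chi$.** Divide $\Theta$ into at most $Cn_\star^{20d_\theta}$ equal cubes of diameter at most $n_\star^{-20}$. By Lemma S.8, $Z_\theta$ varies by a factor at most $2$ on each. Hence

$$
\chi\le\sup_\theta Z_\theta/\mathcal I(1)\le Cn_\star^{20d_\theta}.
$$

Put $K_1=K(20d_\theta+2K)$ and $n_0=\max(n_\star^{40d_\theta},\lceil\varepsilon^{-1/K_1}\rceil)$. Then $\chi\le C\sqrt{n_0}$.

**Step 2: The table.** Let $n'=n_0^K$. Divide $\Theta$ into at most $C(n')^{20d_\theta}$ equal cubes of diameter at most $(n')^{-20}$, with centres $[\theta]$. At each centre, run Algorithm 1 at resolution $n'$ and store the histogram $\tilde\gamma_{[\theta]}$. This costs at most $Cn_0^{K_1}$. By (3.1) and Lemma S.8,

$$
\mathbb E\|\tilde\gamma_{[\theta]}-\gamma_\theta\|^2\le Cn_0^{-20K}Z_\theta^2.\tag{S.3}
$$

Let $\Pi(d\theta,d\mathbf x)=d\theta\,\tilde\gamma_{[\theta]}(d\mathbf x)$. Its mass is known, and $\mathbb E\|\Pi\|^2\le C\mathcal I(1)^2$ by Minkowski's inequality. A draw from its normalization costs $CT$.

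**Step 3: The correction.** Run Algorithm 2 with the pair $(\tilde\gamma_{[\theta]},0)$ in place of $(0,0)$ at level $0$. By (S.3), the bound (S.1) now holds for $l=0$ too.

Given the table, the increments are independent. The conditional mean of $\widehat{\mathcal I}(\varphi)+\Pi(\varphi)$ is the deterministic mean found in Section S.2. So the MSE of this sum, divided by $\mathcal I(1)^2$, is at most

$$
C\Big(\sqrt{n_0}\sum_{l=0}^L\frac{n_l^{-2K}}{N_l}+n_L^{-2K}\Big).
$$

Take $N_l=\lceil\sqrt{n_0}\,\varepsilon^{-2}n_l^{-2K}2^{l/2}\rceil$, and the least $L\ge0$ with $n_L^{-K}\le\varepsilon$. The last display is then at most $C\varepsilon^2$. Including the table, the cost is at most

$$
C\big(n_0^{K_1}+\varepsilon^{-2}n_0^{-1/2}+n_L^{2K-1}\big)\le C\big(S^{K'}+\varepsilon^{-2+\delta}\big),
$$

where $K'=2000\,d_\theta K_1$ and $\delta=1/(2K_1)$.

**Step 4: The term $\Pi(\varphi)$.** In case (i), estimate it from $\lceil\varepsilon^{-2}\rceil$ independent draws.

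In case (ii), put $\varphi_0=\varphi([\theta],[x_k])$, so that $|\varphi-\varphi_0|\le1/n_0$ on the support of $\Pi$. Compute $\Pi(\varphi_0)$ exactly by matrix products, at cost $Cn_0^{K_1}$. Estimate $\Pi(\varphi-\varphi_0)$ from $\lceil(n_0\varepsilon)^{-2}\rceil$ draws. Since $T\le n_0$, this stays within the cost of Step 3.

In both cases the added MSE is at most $C\varepsilon^2\mathcal I(1)^2$. Add this estimate to $\widehat{\mathcal I}(\varphi)$, add $\Pi(1)$ to $\widehat{\mathcal I}(1)$, and form the ratio as before. Apply (S.2) and replace $\varepsilon$ by $\varepsilon/C$. The denominator is the required estimate of $\mathcal I(1)$. ∎

### S.4 Proof of Theorem 4.3

**Step 1: Instability.** Consider (5.1). Since $|a|\le\frac12$, Itô's formula gives
$$\tfrac d{dt}\mathbb E\cos2X_t\ge-2\,\mathbb E\cos2X_t-1.$$
Thus $\mathbb E\cos2X_t\ge-\frac12$, that is, $\mathbb E\cos^2X_t\ge\frac14$.

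Put $s(t)=\pm\mathbb E\sin X_t$, with the sign in (5.1), and $r(t)=\mathbb Ef_j(X_t)\in[0,\frac1{16}]$. Then $s(0)=0$ and

$$
s'=-\tfrac12s+\tfrac12\tanh\big(16(s+r)\big)\,\mathbb E\cos^2X_t .
$$

Where $s<0$ this gives $s'\ge8s$, so $s\ge0$ throughout. Since $\tanh v\ge\frac34\min(v,1)$ for $v\ge0$,

$$
s'\ge-\tfrac12s+\tfrac32\min\big(s+r,\tfrac1{16}\big)\ge\max(s,r)\qquad\text{whenever }s\le\tfrac1{16}.
$$

In particular, $s$ cannot fall below $\frac1{16}$ after reaching it.

By (F2), $r(t)\ge cP^{-3}$ on $[\frac12,1]$. If $s$ stayed below $\frac1{16}$ on $[0,T]$, we would get $s(T)\ge cP^{-3}e^{T-1}$. This is impossible for $P=2\lfloor c'e^{T/3}\rfloor$ with $c'$ small. For this $P$, which is positive when $T\ge T_0$, we conclude that

$$
\pm\mathbb E\sin X_T\ge\tfrac1{16}.\tag{S.4}
$$

**Step 2: The family.** Let $N=\lfloor(32\varepsilon)^{-2}\rfloor$. Take $g\equiv1$, with observation space $[0,1]$, and the uniform prior on $[0,1]$. Divide $\Theta$ into $N$ equal intervals. On the $i$th interval use (5.1), with its own sign and its own position $j_i$.

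Then $\pi(\sin x_T)$ is the average of the $N$ values of $\mathbb E\sin X_T$. If $N=1$, nothing depends on $\theta$, so (H3) holds.

**Step 3: Counting evaluations.** Choose all signs and positions independently and uniformly. An evaluation tests at most one position for one interval. It reveals nothing about that interval's sign unless the position is $j_i$. In that case, call the interval *found*.

Let $E$ be the expected number of evaluations. On average, at most $2E/P$ intervals receive more than $P/2$ tests. Each of the first $P/2$ tests of an interval not yet found succeeds with conditional probability at most $2/P$. So the expected number of found intervals is at most $4E/P$.

Suppose $E\le NP/8$. Then on average at least $N/2$ intervals are not found. Given all positions and everything the algorithm has seen, their signs are independent and uniform. By (S.4), each contributes at least $(16N)^{-2}$ to the conditional variance of the target. The average MSE is therefore at least $1/(512N)\ge2\varepsilon^2$, a contradiction. Hence $E>NP/8\ge c\,e^{T/3}\varepsilon^{-2}$. ∎

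### S.5 Proof of Proposition 5.1

We drop $\theta$ from the notation.

**(i)** Let $r=\|u-\Phi(u)\|$ and $D(t)=\mathbb E|X_t^u-X_t^m|^2$, with a common Brownian motion. Then
$$\|u(t,\cdot)-m(t,\cdot)\|\le r+\Lambda\sqrt{D(t)}.$$
Since $m$ is $\Lambda$-Lipschitz in $x$, Itô's formula gives
$$D'\le CD+C\|u(t,\cdot)-m(t,\cdot)\|^2\le CD+Cr^2.$$
Gronwall's inequality proves the claim.

**(ii)** Fix $(t,x)$ and put $v(s,\cdot)=P^m_{s,t}\zeta(x,\cdot)$, which is periodic. For $t-s\le1$, apply (F2) after subtracting from $\zeta(x,\cdot)$ its value at the point of differentiation. This gives $|\nabla v|+|\nabla^2v|\le C(t-s)^{-1/2}$.

The lower bound in (F2) is a Doeblin condition on the torus. So the oscillation of $v(s,\cdot)$ is at most $Ce^{-(t-s)/C}$. For $t-s>1$, applying (F2) on $[s,s+1]$ gives the same bound for $|\nabla v|+|\nabla^2v|$.

Itô's formula for $v(s,X_s^u)$ now yields

$$
|\Phi(u)(t,x)-m(t,x)|\le C\lambda\|u-m\|\int_0^t\big(\|\nabla v(s,\cdot)\|+\|\nabla^2v(s,\cdot)\|\big)ds\le C\lambda\|u-m\|.
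$$

If $C\lambda\le\frac12$, then (2.2) holds with $\kappa=2$. ∎

### S.6 Technical Proofs

Assume (H1)–(H2), fix $\theta$, and drop it from the notation. Let $K\ge12$ be an integer, to be chosen in the proof of Proposition 3.1. For $n\ge S^{50}$ put

$$
J=2K+28,\qquad\ell=\lceil\log n\rceil,\qquad\rho=n^{-16},\qquad q=n^{1/4},\qquad B^+=x_0+[-n-1,n+1]^d.
$$

There are at most $n^2$ blocks, and cells have side $\rho^3$. We use the following conventions.

- Constants $C$ may depend on $d,\Lambda,K$, and $n$ exceeds a threshold depending only on these.
- $K_0$ denotes exponents that depend on $d$ only. In particular, they do not depend on $K$.
- $x\lesssim y$ means $x\le C\ell^Cy$.
- A quantity is *negligible* if it is at most $C\exp(-\ell^2/C)$. A sum of $n^C$ such quantities is negligible.

A field is *regular* on a block if it satisfies there
$$|u(t,x)-u(t',x')|\le5\Lambda^2\big(|x-x'|+|t-t'|^{1/2}\big).$$
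Fields may jump between blocks, and on each closed block we use the continuous extension. The field $m$ is regular on every block.

A function is *accessible with floor $\eta_0$* if there is a randomized routine with the following property. Given a point and a tolerance $\eta\ge\eta_0$, it returns the value within $\eta$, except with negligible probability, at cost

$$
\lesssim1+(\rho/\eta)^2 .
$$

Every call uses fresh random numbers. A routine may read tables prepared earlier. The preparations below succeed except with negligible probability, and we condition on their success. A run that would exceed its cost bound, or perform an undefined operation, is stopped and returns zero. The norm of a stored atomic measure is understood as the sum of its absolute weights.

**Lemma S.1 (Multilevel sampling).** *Let $\lambda(\psi)=\mathbb E[\mathsf s\,\psi(Y)]$, where $|\mathsf s|\le2$ and $(\mathsf s,Y)$ can be drawn at cost $\lesssim c$. Let $|f-f_0|\le r$, and let $\eta\ge rn^{-C}$. Suppose that:*

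- *$f_0$ can be evaluated exactly at cost $\lesssim c$;*
- *$f$ can be evaluated within any $\eta'\ge\eta/8$, except with negligible probability, at cost $\lesssim c(1+(r/\eta')^2)$.*

*Then, at cost $\lesssim c(1+(r/\eta)^2)$, one can draw an atomic measure $\check\lambda$ such that, for each fixed $|\psi|\le1$ and except with negligible probability,*

$$
\|\check\lambda\|\le6r,\qquad|\check\lambda(\psi)-\lambda((f-f_0)\psi)|\le\eta.
$$

*Proof.* Put $r_j=2^{-j}r$, and let $j_*\le C\ell$ be the least $j\ge0$ with $r_j\le\eta/4$. For $1\le j\le j_*$ we have $r_j>\eta/8$. Let $f_j$ denote the output of the routine at tolerance $r_j$. With $k_j=\lceil\ell^3(r_j/\eta)^2\rceil$ and independent draws, set

$$
\check\lambda=\sum_{j=1}^{j_*}\frac1{k_j}\sum_{i=1}^{k_j}\mathsf s_{ji}\,(f_j-f_{j-1})(Y_{ji})\,\delta_{Y_{ji}}.
$$

Each level costs $\lesssim c(r/\eta)^2$.

For the analysis, replace every output that misses its tolerance by the exact value. This changes $\check\lambda$ with negligible probability. Now $|f_j-f_{j-1}|\le3r_j$, which gives the norm bound. The means telescope, so the bias is at most $2r_{j_*}\le\eta/2$.

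The summands are independent, and their squared ranges add up to at most $\sum_j144r_j^2/k_j\le C\eta^2/\ell^2$. By Hoeffding's inequality, a deviation of $\eta/2$ has negligible probability. ∎

**Lemma S.2 (Tabulated integration).** *Let $F(v,w)$ be accessible with floor $\eta_0\in[n^{-J/2},\rho]$ on a box of dimension at most $C$ and sides at most $3n$. Suppose that $|F-F^\circ|\lesssim\rho$, where $F^\circ$ is $\frac12$-Hölder with constant $\lesssim1$ and involves a number of coordinates that depends on $d$ only. Divide these coordinates into cells of side $\rho^3$.*

*Let $\lambda(dw)$ be as in Lemma S.1 with $c=1$, and suppose its cell masses are known. Then, after a preparation of cost $n^{K_0}$, the function $v\mapsto\int F(v,w)\lambda(dw)$ is accessible with floor $8\eta_0$.*

*Proof.* Evaluate $F$ with tolerance $\rho$ at the centre of each cell, with the remaining coordinates fixed arbitrarily. This defines a piecewise constant $F_0$ with $|F-F_0|\le r$, where $\rho\le r\lesssim\rho$. Tabulate the finite sums $\int F_0(v,w)\lambda(dw)$ for all cells of $v$.

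To answer a call, read this table and add $\check\lambda(1)$ from Lemma S.1, applied to $F(v,\cdot)$ and $F_0(v,\cdot)$. ∎

Write $\phi=\phi_{2\Lambda^2\mathrm{Id}}$ and $\mathsf W=([0,1]\times[-\ell,\ell]^d)^J$.

**Lemma S.3 (Short-time densities).** *Let $u$ be regular on the block $[s,s+1/n]$. For $0<\sigma\le1/n$, write its transition density as*

$$
p^u(s,x;s+\sigma,x+\sqrt\sigma\,\xi)=\sigma^{-d/2}\phi(\xi)R^u(\sigma,x,\xi).
$$

*Then $R^u\le C$. There is a function $V^u(\sigma,x,\xi,\mathbf w)$, for $\xi\in[-\ell,\ell]^d$ and $\mathbf w\in\mathsf W$, with the following properties.*

*(a) Its uniform average over $\mathsf W$ is within $n^{-J/2}$ of $R^u$.*

*(b) It is computed in $C$ operations from the values of $a(\cdot,u_1)$ and $b(\cdot,u_2)$ at $J+1$ space-time points. These points lie in the block, are within distance $1$ of $x$, and do not depend on $u$ or $\theta$. Among values obeying the bounds in (H1), $V^u$ is a Lipschitz function of these values with constant $\lesssim1$.*

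*(c) $|V^u|\lesssim1$ and $|V^u-V^\circ|\lesssim\rho$. Here $V^\circ$ involves only $\sigma,x,\xi$ and the first $32$ factors of $\mathsf W$, and is $\frac12$-Hölder with constant $\lesssim1$.*

By (b), if $u$ is accessible for $x\in B^+$ with floor $\eta_0$, then $V^u$ is accessible for $x\in B$ with floor $\lesssim\eta_0$.

*Proof.* **Step 1: Scaling the series.** Let $\alpha=a(\cdot,u_1)$, $A=(bb^\top)(\cdot,u_2)$ and $z(A,\omega)=\phi_A(\omega)/\phi(\omega)$. On the convex set $\Lambda^{-1}\mathrm{Id}\le A\le\Lambda^2\mathrm{Id}$, the function $z$ and its first derivatives are at most $Ce^{-|\omega|^2/C}$.

Given $\beta_i\in(0,1)$ and $w_i\in\mathbb R^d$, start from $\sigma_0=\sigma$, $\xi_0=\xi$ and set

$$
\sigma_i=(1-\beta_i)\sigma_{i-1},\qquad\xi_i=\sqrt{1-\beta_i}\,\xi_{i-1}+\sqrt{\beta_i}\,w_i,\qquad\omega_i=\sqrt{\beta_i}\,\xi_{i-1}-\sqrt{1-\beta_i}\,w_i.
$$

Let $A_i,\alpha_i$ be the values of $A,\alpha$ at $(s+\sigma_i,x+\sqrt{\sigma_i}\,\xi_i)$. Put

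$$
D_i=z(A_{i-1},\omega_i)\Big[\tfrac12(A_i-A_{i-1}):\big(A_{i-1}^{-1}\omega_i\omega_i^\top A_{i-1}^{-1}-A_{i-1}^{-1}\big)+\sqrt{\beta_i\sigma_{i-1}}\;\alpha_i\cdot A_{i-1}^{-1}\omega_i\Big].
$$

In (F1), substitute $r=s+\sigma_1$ and $x'=x+\sqrt{\sigma_1}\,\xi_1$. Then $t-r=\beta_1\sigma$ and $y-x'=\sqrt{\beta_1\sigma}\,\omega_1$, so that
$$\mathcal H(r,x';t,y)=(\beta_1\sigma)^{-1-d/2}\phi(\omega_1)D_1.$$
Also $\phi(\xi_1)\phi(\omega_1)=\phi(\xi)\phi(w_1)$. The identity in (F1) becomes

$$
R^u(\sigma,x,\xi)=z(A_0,\xi)+\iint R^u(\sigma_1,x,\xi_1)\,D_1\,\phi(w_1)\,dw_1\frac{d\beta_1}{\beta_1}.
$$

Iterating gives

$$
R^u=\sum_{j\ge0}\int z(A_j,\xi_j)\prod_{i=1}^jD_i\,\phi(w_i)\,dw_i\frac{d\beta_i}{\beta_i}.\tag{S.5}
$$

By regularity, $|A_i-A_{i-1}|\le C\sqrt{\beta_i\sigma_{i-1}}\,(1+|\omega_i|)$. Hence $|D_i|\le C\sqrt{\beta_i/n}$. The $j$th term of (S.5) is therefore at most $C(Cn^{-1/2})^j$, and $R^u\le C$.

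**Step 2: Truncation.** Discard the terms with $j>J$, the regions $\beta_i<e^{-J\ell}$, and the regions $w_i\notin[-\ell,\ell]^d$. The first two changes are at most $Cn^{-(J+1)/2}$, and the third is negligible.

Substitute $\beta_i=e^{-J\ell U_i}$, put $\mathbf w=(U_i,w_i)_{i\le J}$, and define

$$
V^u=\sum_{j=0}^Jz(A_j,\xi_j)\prod_{i=1}^j\big\{J\ell\,(2\ell)^d\phi(w_i)D_i\big\}.
$$

This proves (a). Part (b) follows from the bounds on $z$ and from $|\xi_i|\le C\ell$.

The $j$th term of $V^u$ is $\lesssim n^{-j/2}$. Let $V^\circ$ be the sum over $j\le32$. The quantities $\sqrt\sigma,\sqrt{\beta_i},\sqrt{1-\beta_i}$ are $\frac12$-Hölder in $(\sigma,U)$, and each $\sigma_i$ is Lipschitz, all with constants $\lesssim1$. With the regularity of $u$, this proves (c). ∎

Call $g_k$ *clipped* when it is composed with the projection onto the ball $\{|x-x_0|\le n^{1/20}\}$. Since $S\le n^{1/50}$, the clipped functions satisfy $\sum_k\|\log g_k\|\le q$, and each $\log g_k$ is $q$-Lipschitz.

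Let $G_{kn}$ be the clipped $g_k$ for $1\le k\le T$. Let $G_i=1$ for all other $i\ge0$.

**Lemma S.4 (Likelihood of future data).**

*(a) $e^{-CS^3}\le Z_\theta\le e^S$. Clipping changes $\gamma_\theta$, in total variation, by a negligible multiple of $Z_\theta$.*

*(b) Let $h_i(x)=\mathbb E[\prod_{j\ge i}G_j(X^m_{t_j})\mid X^m_{t_i}=x]$. Then $\log h_i$ is $Cq$-Lipschitz.*

*Proof.* **(a)** By (H2), $\log g_k(x)\ge-2\Gamma(1+|x-x_0|^2)$. Also $\mathbb E|X_k-x_0|^2\le CT^2$. Jensen's inequality gives the lower bound on $Z_\theta$, and the upper bound is immediate.

Since the coefficients are bounded, for every field $u$,

$$
\mathbb P\Big(\sup_{t\le T}|X_t^u-x_0|\ge r\Big)\le2d\,e^{-r^2/(CT)}\qquad(r\ge2\Lambda T).\tag{S.6}
$$

So the relative change due to clipping is at most $C\exp(Cn^{3/50}-n^{4/50}/C)$, which is negligible.

**(b)** Mollify the coefficients of $X^m$ and the functions $\log g_k$ in $x$. The estimates below are uniform in the mollification and pass to the limit.

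If a random variable $F$ takes values in $[e^{-q},e^q]$, Hölder's inequality gives

$$
\mathbb E[F|Y|]\le(\sup F)^{1/q}(\mathbb EF)^{1-1/q}\|Y\|_{L^q}\le e^2\|Y\|_{L^q}\,\mathbb EF.\tag{S.7}
$$

Let $\mathcal J_t$ be the derivative of the flow started at time $s$. Itô's formula gives $\frac d{dt}\mathbb E|\mathcal J_t|^q\le Cq^2\,\mathbb E|\mathcal J_t|^q$. Thus $\|\mathcal J_t\|_{L^q}\le C$ for $t\le s+1/q$.

The Bismut–Elworthy–Li formula [8] states that, for bounded $f$,

$$
\nabla P^m_{s,s+1/q}f(x)=\mathbb E[f(X_{s+1/q})Y],\qquad Y=q\int_s^{s+1/q}(b^{-1}\mathcal J_t)^\top dW_t,
$$

with $b$ evaluated along the path. The Burkholder–Davis–Gundy inequality, with constant $C\sqrt q$, gives $\|Y\|_{L^q}\le Cq$.

Put $F_k=h_{kn}$. All the functions $P^m_{s,k}F_k$ take values in $[e^{-q},e^q]$. If $k-s\ge1/q$, the formula and (S.7) give $|\nabla\log P^m_{s,k}F_k|\le Cq$. Since $F_k=g_kP^m_{k,k+1}F_{k+1}$ and $F_T=g_T$, it follows that $|\nabla\log F_k|\le Cq$ for every $k$.

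If $k-s<1/q$, the chain rule and (S.7) give

$$
|\nabla P^m_{s,k}F_k|\le Cq\,\mathbb E[F_k(X_k)|\mathcal J_k|]\le Cq\,P^m_{s,k}F_k .
$$

Every $h_i$ is either some $F_k$ or some $P^m_{t_i,k}F_k$, so (b) follows. ∎

The next two lemmas treat two cases together.

- **Law case.** The field $u$ is regular on each of the first $i_*$ blocks, and all $G_i$ are replaced by $1$. Then $h_i=1$.
- **Likelihood case.** Here $u=m$, $i_*=nT$, and the $G_i$ are as above.

Let $p_i$ and $P_i$ be the transition density and operator of $X^u$ over $[t_{i-1},t_i]$. Let $\gamma$ have density $\prod_{i=1}^{i_*}p_i(x_{i-1},x_i)G_i(x_i)$, and let $Z\in[e^{-q},e^q]$ be its mass. Extend the grid to $\mathbb R^d$, and set

$$
Q_i(x,y)=p_i(x,y)\frac{G_i(y)}{G_i([y])},\qquad\mathcal A=\Big\{(x,y)\in B^2:\ |[x]-[y]|\le\frac{\ell}{2\sqrt n}\Big\}.
$$

A path is *admissible* if all its steps lie in $\mathcal A$.

**Lemma S.5 (Relative errors).**

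*(a) The paths that are not admissible have $\gamma$-mass at most a negligible multiple of $Z$.*

*(b) Let $Q_i'\ge0$ vanish outside $\mathcal A$ and satisfy $|Q_i'-Q_i|\le\eta n^{d/2}$ on $\mathcal A$, where $\rho\le\eta\le2n^{-3}$. Then the measure $\gamma'$ with density $\prod_iQ_i'(x_{i-1},x_i)G_i([x_i])$ satisfies $\|\gamma'-\gamma\|\lesssim n^2\eta Z$.*

*Proof.* By Lemma S.4(b), $\log h_i$ is $(\sqrt n/\ell)$-Lipschitz. The mean displacement over a block is at most $C/\sqrt n$. So Jensen's inequality gives $P_ih_i\ge h_i/C$.

**(a)** By (S.6), the paths leaving $B$ have mass at most $e^qe^{-n}\le e^{2q-n}Z$.

Under $\gamma/Z$, the path is a Markov chain with transition density

$$
\frac{p_i(x,y)h_i(y)}{P_ih_i(x)}\le Cn^{d/2}\phi(\xi)e^{|\xi|},\qquad\xi=\sqrt n\,(y-x),
$$

by Lemma S.3. A step in $B^2\setminus\mathcal A$ has $|\xi|\ge\ell/3$, which has negligible probability. Sum over the blocks.

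**(b)** On admissible paths,

$$
\Big|\prod_iQ_i'-\prod_iQ_i\Big|\le\prod_i(Q_i+\eta n^{d/2}\mathbf 1_{\mathcal A})-\prod_iQ_i .
$$

The right side is nonnegative on all paths.

For $(x,y)\in\mathcal A$ we have $h_i(y)\le e\,h_i(x)$ and $G_i([y])\le2G_i(y)$. The sections of $\mathcal A$ have volume at most $C\ell^dn^{-d/2}$. Therefore

$$
\int(Q_i+\eta n^{d/2}\mathbf 1_{\mathcal A})(x,y)\,G_i([y])\frac{h_i(y)}{G_i(y)}\,dy\le(1+C\ell^d\eta)P_ih_i(x)=(1+C\ell^d\eta)\frac{h_{i-1}(x)}{G_{i-1}(x)}.
$$

Apply this backwards from $h_{i_*}/G_{i_*}=1$ to $h_0(x_0)=Z$. The error on admissible paths is at most $((1+C\ell^d\eta)^{n^2}-1)Z\lesssim n^2\eta Z$. Part (a) handles the other paths. ∎

**Lemma S.6 (Histogram and correction).** *In either case, suppose that $u$ is accessible for $t\le t_{i_*}$ and $x\in B^+$, with floor $\eta_0\in[n^{-J/2},n^{-17}]$. Let $n^6\eta_0\le\eta\le1$.*

*At cost $\lesssim n^{K_0}+n^{-20}\eta^{-2}$, one can compute a histogram $\tilde\gamma$ and an atomic measure $\check\gamma$ on $B^{i_*}$ such that, for each fixed $|\psi|\le1$ and except with negligible probability,*

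$$
\|\tilde\gamma-\gamma\|\le n^{-13}Z,\qquad\|\check\gamma\|\le n^{-10}Z,\qquad|(\tilde\gamma+\check\gamma-\gamma)(\psi)|\le\eta Z.\tag{S.8}
$$

*Proof.* **Step 1: The histogram.** On $\mathcal A$ we have $\xi=\sqrt n(y-x)\in[-\ell,\ell]^d$ and

$$
n^{-d/2}Q_i(x,y)=\phi(\xi)\,R^u(1/n,x,\xi)\,\frac{G_i(y)}{G_i([y])}.
$$

By Lemmas S.2 and S.3, this function is accessible with floor $\lesssim\eta_0$, after a preparation of cost $n^{K_0}$. By Lemma S.3(a),(c), its oscillation on a pair of cells is $\lesssim\rho$.

Evaluate it with tolerance $\rho$ at the centres of each pair of cells in $\mathcal A$. Take positive parts and multiply by $n^{d/2}$. This gives piecewise constant kernels $\tilde Q_i$, zero outside $\mathcal A$, with $|\tilde Q_i-Q_i|\lesssim\rho n^{d/2}$ on $\mathcal A$.

Let $\tilde\gamma$ have density $\prod_i\tilde Q_i(x_{i-1},x_i)G_i([x_i])$. Lemma S.5(b) gives $\|\tilde\gamma-\gamma\|\lesssim n^{-14}Z$.

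**Step 2: The correction.** Put $\bar Q_i=\tilde Q_i+n^{d/2-3}\mathbf 1_{\mathcal A}$. On $\mathcal A$,
$$Q_i\le\bar Q_i\le Q_i+2n^{d/2-3}.$$
By Lemma S.5(b), the histogram built from the $\bar Q_i$ has mass $\bar Z\le2Z$. Let $\lambda$ be its normalization, which can be sampled at cost $Cn^2$. On admissible paths, define

$$
f=\prod_i\frac{Q_i}{\bar Q_i},\qquad f_0=\prod_i\frac{\tilde Q_i}{\bar Q_i}.
$$

Then $\bar Zf_0\lambda=\tilde\gamma$, and $\bar Zf\lambda$ is the restriction of $\gamma$ to admissible paths.

All the factors lie in $[0,1]$. Hence $|f-f_0|\lesssim n^2\cdot n^3\rho=n^{-11}$. To evaluate $f$ within $\eta'$, evaluate each $n^{-d/2}Q_i$ within $n^{-5}\eta'$ and project each factor onto $[0,1]$. This costs $\lesssim n^2(1+(n^{-11}/\eta')^2)$. The floor is respected for $\eta'\ge\eta/32$, because $n^{-5}\eta\ge n\eta_0$.

Apply Lemma S.1 with $c=n^2$, $n^{-11}\le r\lesssim n^{-11}$ and tolerance $\eta/4$. Set $\check\gamma=\bar Z\check\lambda$. Together with Lemma S.5(a), this proves (S.8) and the cost bound. ∎

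**Lemma S.7 (Law approximation).** *After a preparation of cost $\lesssim n^{K_0}+n^{2K-4}$, which succeeds except with negligible probability, $m$ is accessible on $[0,T]\times B^+$ with floor $n^{-K-6}$.*

*Proof.* Put $\eta_0=n^{-K-13}$ and $\eta=n^6\eta_0=n^{-K-7}$. We construct a field $u$ block by block. On each block it will be regular, accessible for $x\in B^+$ with floor $\eta_0$, and within $C\eta$ of $\Phi(u)$.

**Step 1: Extension to a new block.** Suppose $u$ is constructed up to $s=t_i$, and condition on this construction. Let $\mu$ be the law of $X_s^u$.

Apply Lemma S.6 in the law case, with tolerance $\eta$ and fresh random numbers. Store the last marginal $\hat\mu$ of $\tilde\gamma+\check\gamma$, its cell masses, and alias tables for its two parts. Their total size is at most $2$, so $\hat\mu$ has the form required in Lemma S.2. If $i=0$, take $\hat\mu=\mu=\delta_{x_0}$.

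Let $\iota(x)=(1-\mathrm{dist}(x,B^+))_+$. For fields $v$ that are regular on $[s,s+1/n]$, define

$$
\Psi_*v(t,x)=\mu\big(P^v_{s,t}\zeta(x,\cdot)\big),\qquad\Psi v(t,x)=\big\{\iota(x)\hat\mu+(1-\iota(x))\mu\big\}\big(P^v_{s,t}\zeta(x,\cdot)\big).
$$

Both images are $5\Lambda$-Lipschitz in $x$ and $\frac12$-Hölder in $t$ with constant $4\Lambda^2$, so they are regular.

With a common starting point and Brownian motion, Gronwall's inequality gives $\mathbb E|X_t^v-X_t^{v'}|^2\le Cn^{-1}\|v-v'\|^2$. So both maps are contractions with constant $Cn^{-1/2}$ on the complete space of regular fields. On the new block, set $u=\Psi^J0$.

**Step 2: Accessibility.** For $x\in B^+$, the unknown measure $\mu$ does not appear in $\Psi v$. By Lemma S.3, $\Psi v(s+\sigma,x)$ is within $Cn^{-J/2}$ of the integral of

$$
(2\ell)^d\phi(\xi)\,\zeta(x,y+\sqrt\sigma\,\xi)\,V^v(\sigma,y,\xi,\mathbf w)
$$

against $\hat\mu(dy)$ and the uniform law of $(\xi,\mathbf w)$ on $[-\ell,\ell]^d\times\mathsf W$. The case $\sigma=0$ follows by continuity. Since $\hat\mu$ is supported in $B$, only values of $v$ on $B^+$ are needed.

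Suppose $v$ is accessible with floor $\eta'\in[n^{-J/2},\eta_0]$. Lemma S.2, applied to each component, shows that $\Psi v$ is accessible with floor $\lesssim\eta'$. Starting from $v=0$, and after $J$ steps, $u$ is accessible with floor $\lesssim n^{-J/2}=n^{-K-14}$. This is below $\eta_0$.

The resulting routine reads $\hat\mu$ and its own tables, and never calls the routines of earlier blocks. Its constants are therefore the same on all blocks.

**Step 3: The residual.** Let $u_*$ be the fixed point of $\Psi_*$. It is determined by the earlier blocks. So the test functions $P^{u_*}_{s,t}\zeta(x,\cdot)$ are fixed before $\hat\mu$ is drawn.

Apply (S.8) at the points of an $\eta^2$-net of $[s,s+1/n]\times\operatorname{supp}\iota$, which has at most $n^C$ points. The function $\Psi u_*-u_*$ is a difference of regular fields and vanishes where $\iota=0$. Hence $\|\Psi u_*-u_*\|\le C\eta$, except with negligible probability. By contraction,

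$$
\|u-u_*\|\le\Lambda(Cn^{-1/2})^J+2\|\Psi u_*-u_*\|\le C\eta.
$$

By the Markov property, $\Phi(u)=\Psi_*u$ on the block. So $\|u-\Phi(u)\|\le2\|u-u_*\|\le C\eta$ there.

**Step 4: Conclusion.** After the last block, (2.2) gives $\|u-m\|\le C\kappa\eta\le\frac12n^{-K-6}$. The routine for $u$, called at half the tolerance, is therefore a routine for $m$. The preparation costs

$$
\lesssim n^2\big(n^{K_0}+n^{-20}\eta^{-2}\big)=n^{K_0+2}+n^{2K-4}.\qquad∎
$$

**Proof of Proposition 3.1.** One run of steps 1–3 consists of Lemma S.7, followed by Lemma S.6 in the likelihood case with $\eta_0=n^{-K-6}$ and $\eta=n^{-K}$. Including the passage to integer times, it costs $\lesssim n^{K_0}+n^{2K-4}$.

Since $K_0$ does not depend on $K$, we may now fix an integer $K\ge\max(12,K_0)$. The $2n+1$ runs then cost $\lesssim n^{2K-3}$, which is at most $n^{2K-1}$ for large $n$.

Fix $\psi$, and call a run *good* if (S.8) holds for it. A good run has size at most $2Z\le2e^q$. There are three cases.

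- If all runs are good, the two errors of the output are at most $n^{-13}Z$ and $n^{-K}Z$.
- Suppose some run is not good, but at least $n+1$ are. This has negligible probability. The median size is at most $2Z$, so both errors are at most $3Z$.
- Otherwise at least $n+1$ independent runs fail, which has probability at most $e^{-n}$. Both errors are then at most $3e^q\le3e^{2q}Z$.

The last two cases contribute a negligible multiple of $Z^2$ to the mean square errors. Lemma S.4(a) removes the clipping, and (3.1) follows. ∎

**Lemma S.8 (Dependence on the parameter).** *Assume also (H3). If $n\ge n_\star$ and $|\theta-\theta'|\le n^{-20}$, then $\|\gamma_{\theta'}-\gamma_\theta\|\le n^{-10}Z_\theta$.*

*Proof.* Consider the two diffusions with the same field $m_{\theta'}$ and with parameters $\theta$ and $\theta'$. Their coefficients differ by at most $\Gamma n^{-20}$. By Lemma S.3, their transition kernels from the start of a block to any time in it differ by $\lesssim\Gamma n^{-20}$ in total variation. Summing over blocks,

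$$
\|m_{\theta'}-\Phi_\theta(m_{\theta'})\|=\|\Phi_{\theta'}(m_{\theta'})-\Phi_\theta(m_{\theta'})\|\lesssim\Gamma n^{-18}.
$$

By (2.2), $\|m_{\theta'}-m_\theta\|\le\rho$.

Let $p_i'$ and $G_i'$ refer to $\theta'$, and put

$$
Q_i'(x,y)=\mathbf 1_{\mathcal A}(x,y)\,p_i'(x,y)\frac{G_i'(y)}{G_i([y])}.
$$

By (H3), $|\log G_i'-\log G_i|\le qn^{-20}$. Lemma S.3 then gives $|Q_i'-Q_i|\lesssim\rho n^{d/2}$ on $\mathcal A$.

Apply Lemma S.5(b) at $\theta$, Lemma S.5(a) at $\theta'$, and Lemma S.4(a) at both. This yields

$$
\|\gamma_{\theta'}-\gamma_\theta\|\le n^{-13}(Z_\theta+Z_{\theta'}).
$$

In particular $Z_{\theta'}\le2Z_\theta$, and the claim follows. ∎
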